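# The Pareto Frontier of a Strategic Game and Its Trade-off Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When we move away from a Pareto-efficient point of the noncooperative payoff region of a finite game, some power of the largest gain is bounded by a multiple of the largest loss. By a theorem of Tu and Juang, the first power suffices for two players. We show that the power needed for $n$ players, in the worst case over all finite games, lies between $\big((\tfrac1{2e}-o(1))n\big)^{n^2}$ and $n^{n^2}$. The lower bound comes from explicit games with integer payoffs and fewer than $n$ strategies per player. These games are exceptional: for $n\ge3$ players with at least two strategies each, the $n$-th power suffices in almost every game and is needed on an open set of games. The same method shows that, in games with integer payoffs, the worst-case algebraic degree of the probabilities needed to Pareto improve on a rational strategy profile is $n^{(1+o(1))n^2}$.

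## 1. Introduction

In this paper, we ask how cheaply one player of a finite game can be made better off at the expense of the others. The players randomize independently, so the feasible payoffs form the noncooperative payoff region, a compact set that need not be convex. Any move away from a Pareto-efficient point of this region makes somebody lose. Efficiency alone does not say how large the loss must be.

Tu and Juang (2017) proved that the region has finitely many extreme points, and they drew two consequences for two-player games. First, at an efficient point the loss is at least proportional to the gain, so that the point is properly efficient in the sense of Geoffrion (1968). Their motivation was the existence of uniform invasion barriers in evolutionary models. Second, if a rational mixed-strategy profile can be Pareto improved, then it can be improved by a rational profile. We determine how far these two statements extend to $n$ players.

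Call the *trade-off exponent* of an efficient point the least power $\kappa\ge 1$ for which a gain $t$ forces a loss of order at least $t^\kappa$. Let $\kappa_n$ be its supremum over all $n$-player finite games, so that $\kappa_2=1$. Our main result, proved in Section 3, is
$$
\Big(\big(\tfrac1{2e}-o(1)\big)\,n\Big)^{n^2}\le \kappa_n\le n^{n^2}.
$$
Thus the exponent is bounded independently of the numbers of strategies, and $\kappa_n^{1/n^2}$ grows linearly in $n$. With thirteen players, a gain $t$ can already cost as little as a constant times $t^{2^{97}}$.

Proper efficiency of higher order was studied by Ginchev et al. (2007). For a fixed game, the exponent is finite by the Łojasiewicz inequality, of which there are effective versions (see, e.g., Kollár (1999) and Basu and Mohammad-Nezhad (2024)). The latter paper gives the exponent $(8d)^{2(m+7)}$ for degree $d$ and $m$ variables, which becomes $n^{(2+o(1))n^2}$ after a standard reduction of supports. Our upper bound uses the usual method of this literature.

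The main contribution is the lower bound. Its starting point is the classical chain of equations $z_m=z_{m+1}^d$ (Kollár, 1999, Example 1). This chain cannot be written into a game directly, because a payoff is affine in each player's strategy. Nor can we add one auxiliary equation per strategy, as is done for Nash equilibria (Datta, 2003), because Pareto dominance consists of only $n$ inequalities. We show that these $n$ inequalities can nevertheless control a chain of almost $n^2$ variables, with most degrees of order $n$. We know of no earlier lower bound on $\kappa_n$ that grows with $n$.

Section 3 also shows that almost every game has all its exponents at most $n$. In Section 4, we give, for each $n\ge3$, an open set of games with an exponent of at least $n$. In Section 5, we turn to the second result of Tu and Juang. Their three-player counterexample has irrational payoffs. We give one with integer payoffs, and we show that the algebraic degree needed for a Pareto improvement in games with integer payoffs is $n^{(1+o(1))n^2}$ in the worst case.

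## 2. Preliminaries and Basic Properties

Let $N=\{1,\dots,n\}$ with $n\ge2$. Player $i$ has a nonempty finite set $A_i$ of pure strategies. The payoff function $u\colon\prod_iA_i\to\mathbb R^n$ is extended to mixed-strategy profiles by taking expectations. The *noncooperative payoff region* $S_{\rm nc}=u(\prod_i\Delta(A_i))$ is compact, connected and semialgebraic. Inequalities between vectors are coordinatewise. A point $w$ *Pareto dominates* $v$ if $w\ge v$ and $w\neq v$. We write $P(S)$ for the set of points of $S$ that no point of $S$ dominates.

**Definition 2.1.** Let $v^*\in P(S_{\rm nc})$. The *gain* and the *loss* at $v\in S_{\rm nc}$ are
$$
G(v)=\max_{i\in N}\,(v_i-v_i^*)^+,\qquad L(v)=\max_{i\in N}\,(v_i^*-v_i)^+ .
$$
The *trade-off exponent* $\kappa(v^*)$ is the infimum of the numbers $\kappa\ge1$ for which $G^\kappa\le CL$ on $S_{\rm nc}$ with some constant $C$. Let $\kappa_n$ be the supremum of $\kappa(v^*)$ over all $n$-player finite games and all $v^*\in P(S_{\rm nc})$.

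*Remark 2.1.1.* If $L\to0$ along a sequence in $S_{\rm nc}$, then every limit point is at least $v^*$, so the sequence converges to $v^*$. For two players, Tu and Juang (2017, Theorem 5.2) show that no sequence converging to $v^*$ can have $G>0$ and $L/G\to0$. Hence $\kappa_2=1$.

The following use of Carathéodory's theorem is standard. For a similar reduction in questions of Pareto optimality, see Berthelsen and Hansen (2020).

**Lemma 2.2.** *If $v\in S_{\rm nc}$ is not an interior point of $S_{\rm nc}$ in $\mathbb R^n$, then $v=u(\sigma)$ for a profile $\sigma$ in which each player uses at most $n$ pure strategies.*

*Proof.* Let $v=u(\sigma)$ and fix $i$. The convex hull of the points $u(a_i,\sigma_{-i})$, $a_i\in A_i$, contains $v$ and lies in $S_{\rm nc}$. Write $v$ as a convex combination, with positive weights, of affinely independent points among them. There cannot be $n+1$ of these, since $v$ is not interior. Replace $\sigma_i$ by the weights, and do this for each player in turn. ∎

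We shall describe games by polynomials. Let $x=(x_{ia})$ be an $n\times k$ matrix of variables with rows $x_1,\dots,x_n$. A polynomial in $x$ is *multi-affine* if it has degree at most one in each row.

**Lemma 2.3.** *Let $f=(f_1,\dots,f_n)$ consist of multi-affine polynomials, let $A_1,\dots,A_n\subset\mathbb R^k$ be nonempty finite sets, and let $u$ be the restriction of $f$ to $\prod_iA_i$. Then $u(\sigma)=f(x)$, where $x_i$ is the mean of $\sigma_i$. In particular, $S_{\rm nc}=f(\prod_i\operatorname{conv}A_i)$.*

*Proof.* Under $\sigma$, each monomial of $f$ is a product of independent random variables. ∎

The *degree* of an algebraic subset of $\mathbb C^m$ is the sum of the degrees of its irreducible components. We use three facts from Heintz (1983).

- **(H1)** $\deg(X\cap Y)\le\deg X\cdot\deg Y$.
- **(H2)** The Zariski closure of a linear image of $X$ has degree at most $\deg X$.
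- **(H3)** A proper algebraic subset of degree at most $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.

We also use the basic properties of semialgebraic sets and functions (see Bochnak et al., 1998).

## 3. Trade-off Exponents

In this section, we construct games with large exponents, show that no game does much worse, and then consider typical games.

### Lower Bounds

On the space of $n\times k$ matrices, define the linear forms
$$
z_{pk+a}=\sum_{i=1}^n i^{\,p}x_{ia}\qquad(0\le p\le n-1,\ \ 1\le a\le k).
$$
Since a Vandermonde matrix is invertible, $z_1,\dots,z_{nk}$ are linear coordinates. The equations $z_1=\dots=z_{rk}=0$ are parity checks of the type of Reed and Solomon (1960): they allow any $r$ rows to be recovered from the others. This lets us remove repeated rows from a monomial.

**Lemma 3.1.** *Let $1\le r\le n-1$, and let $F\in\mathbb Q[x]$ have degree at most $r+1$. Then there is a multi-affine polynomial $[F]_r\in\mathbb Q[x]$ such that $[F]_r-F$ lies in the ideal generated by $z_1,\dots,z_{rk}$.*

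*Proof.* We work modulo this ideal. Let $\mu$ be a multi-affine monomial of degree at most $r$. By induction on the degree, it suffices to show that $\mu x_{ia}$ is congruent to a rational linear combination of multi-affine monomials of degree $\deg\mu+1$.

Let $T$ be the set of rows occurring in $\mu$, so that $|T|\le r$. If $i\notin T$, there is nothing to prove. Otherwise, choose a rational polynomial $\pi$ in one variable, of degree less than $r$, with $\pi(i)=1$ and $\pi(j)=0$ for $j\in T\setminus\{i\}$. The form $\sum_j\pi(j)x_{ja}$ is a linear combination of $z_a,z_{k+a},\dots,z_{(r-1)k+a}$. Hence
$$
\mu x_{ia}\equiv-\sum_{j\notin T}\pi(j)\,\mu x_{ja},
$$
and each monomial on the right is multi-affine. ∎

Imposing $rk$ linear equations one at a time would take about $rk$ payoffs, and we have only $n$. We therefore impose only the first $k$ in this way. Once they hold, a single payoff can be a negative sum of squares, and it imposes many further equations. These make polynomials of higher degree available, and the process continues in stages.

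**Theorem 3.2.** *Let $s\ge2$ and $h\ge1$ be integers with $2s(h+1)\le n-1$, and put $k=n-h-3$. There is an $n$-player game with integer payoffs and $k+2$ strategies per player in which $0$ is the payoff of a pure-strategy profile, $0\in P(S_{\rm nc})$, and*
$$
\kappa(0)\ge 2\,(s^h\,h!)^{2sk}.
$$

*Proof.* The assumptions imply $k\ge1$. Put $m_b=2sbk$ for $1\le b\le h+1$, and put $M=m_{h+1}+1$. Then $M\le(n-1)k+1\le nk$. Every player has the strategy set
$$
\{0,\ e_1,\dots,e_k,\ -(e_1+\dots+e_k)\}\subset\mathbb R^k,
$$
where the $e_a$ are the unit vectors. Its convex hull is a neighborhood of $0$. The payoffs, assigned to the players in any order, are the $k+h+3=n$ multi-affine polynomials
$$
z_1,\ \dots,\ z_k,\ -(z_1+\dots+z_k),\tag{3.1}
$$
$$
Q=\Big[-\sum_{m=1}^{m_1+1}z_m^2\Big]_1,
$$
$$
F_b=\Big[\,z_{m_b+1}-\sum_{m=m_b+1}^{m_{b+1}}\big(z_m-z_{m+1}^{\,sb}\big)^2\Big]_{2sb}\qquad(1\le b\le h),
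$$
and $z_M$. Lemma 3.1 applies to the bracket defining $F_b$, because the polynomial inside has degree $2sb\le n-1$. That polynomial differs from $F_b$ by an element of the ideal $(z_1,\dots,z_{m_b})$. All payoffs vanish at the pure profile $x=0$. They are rational, and multiplying them by a common denominator changes neither efficiency nor the exponent.

We first show that $0\in P(S_{\rm nc})$. Suppose that all payoffs are nonnegative at $x$. By (3.1), $z_1=\dots=z_k=0$. Thus $Q=-\sum_{m\le m_1+1}z_m^2$, and so $z_1=\dots=z_{m_1+1}=0$. Suppose inductively that $z_1=\dots=z_{m_b+1}=0$, where $b\le h$. Then
$$
0\le F_b=-\sum_{m=m_b+1}^{m_{b+1}}\big(z_m-z_{m+1}^{\,sb}\big)^2 .
$$
Hence $z_{m+1}^{\,sb}=z_m$ throughout this range, and $z_{m_b+2},\dots,z_{m_{b+1}+1}$ vanish in turn. We conclude that $z_1=\dots=z_M=0$, so all payoffs are zero. By Lemma 2.3, the point $0$ is efficient.

Next, for $0<t<1$, define $x(t)$ by
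$$
z_M=t,\qquad z_m=z_{m+1}^{\,sb}\quad(m_b<m\le m_{b+1},\ 1\le b\le h),
$$
and by $z_m=0$ for $m\le m_1$ and for $m>M$. Then $0\le z_1\le\dots\le z_M=t$. In particular $x(t)\to0$ as $t\to0$, so $x(t)$ comes from a mixed-strategy profile when $t$ is small. Each stage $b$ consists of $2sk$ steps, and therefore
$$
z_{m_1+1}=t^E,\qquad E=\prod_{b=1}^h(sb)^{2sk}=(s^hh!)^{2sk}.
$$
At $x(t)$, the payoffs (3.1) vanish and $Q=-t^{2E}$.

For $m\le m_b$, we have $0\le z_m\le z_{m_b}\le z_{m_b+1}^2$. Indeed, $z_{m_1}=0$, and for $b\ge2$ we have $z_{m_b}=z_{m_b+1}^{\,s(b-1)}$ with $s(b-1)\ge2$. The squares in the definition of $F_b$ vanish at $x(t)$, so
$$
F_b=z_{m_b+1}+O\big(z_{m_b+1}^2\big)>0
$$
for small $t$. The only player who loses is thus the one with payoff $Q$. We obtain $G\ge t$ and $L=t^{2E}$, which gives $\kappa(0)\ge2E$. ∎

*Remark 3.2.1.* Taking $n=13$ and $s=h=2$ gives $\kappa_{13}\ge2^{97}$.

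### Upper Bounds

Fix a game. Let $W$ be the set of $w\in\mathbb R^n$ such that some $v\in S_{\rm nc}$ satisfies $v\ge w$, but no $v\in S_{\rm nc}$ satisfies $v_j>w_j$ for all $j$.

**Lemma 3.3.** *The set $W$ is covered by the zero sets of finitely many nonzero polynomials, each of degree at most $n^{n^2}$.*

*Proof.* Let $w\in W$, choose $v\in S_{\rm nc}$ with $v\ge w$, and put $I=\{j\mid v_j=w_j\}$. Then $I\ne\varnothing$, and $v$ is not an interior point of $S_{\rm nc}$. Write $v=u(\sigma)$ as in Lemma 2.2. The face of $\prod_i\Delta(A_i)$ that contains $\sigma$ in its relative interior has dimension $m\le n(n-1)$. In affine coordinates $y\in\mathbb R^m$ on this face, each $u_j$ is a polynomial of degree at most $n$.

The gradients $\nabla u_j$, $j\in I$, are linearly dependent at $\sigma$. Otherwise a small move in the face would increase all these payoffs and give a point exceeding $w$ in every coordinate. Hence, for some $j_0\in I$, the point $w$ lies in the projection to $\mathbb C^n$ of
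$$
X=\Big\{(y,\lambda,w')\in\mathbb C^m\times\mathbb C^I\times\mathbb C^n\ \Big|\ \lambda_{j_0}=1,\ \ \sum_{j\in I}\lambda_j\nabla u_j(y)=0,\ \ w'_j=u_j(y)\ (j\in I)\Big\}.
$$
By (H1), $\deg X\le n^{m+|I|}\le n^{n^2}$.

For every $w'$ in the projection, $(w'_j)_{j\in I}$ is a critical value of $(u_j)_{j\in I}\colon\mathbb C^m\to\mathbb C^I$. By Sard's theorem, the projection has measure zero. It is constructible, so its Zariski closure is a proper subset of $\mathbb C^n$. Now apply (H2) and (H3). There are only finitely many choices of the face, of $I$, and of $j_0$. ∎

**Theorem 3.4.** *For every $n$-player finite game and every $v^*\in P(S_{\rm nc})$, there is a constant $C$ such that $G^{\,n^{n^2}}\le CL$ on $S_{\rm nc}$.*

*Proof.* Translate the payoffs so that $v^*=0$, and put $D=n^{n^2}$. Choose $c\in(0,\infty)^n$ such that none of the polynomials of Lemma 3.3 vanishes at $-c$. For $i\in N$ and $\varepsilon>0$, let
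$$
\phi_i(\varepsilon)=\max\{v_i\mid v\in S_{\rm nc},\ v_j\ge-\varepsilon c_j\text{ for all }j\ne i\}.
$$
Then $\phi_i(\varepsilon)\ge0$, and $\phi_i(\varepsilon)\to0$ as $\varepsilon\to0$ by Remark 2.1.1. Let $w(\varepsilon,T)$ be the point with $i$-th coordinate $T$ and $j$-th coordinate $-\varepsilon c_j$ for $j\neq i$. By the definition of $\phi_i$, we have $w(\varepsilon,\phi_i(\varepsilon))\in W$.

Let $p$ be one of the polynomials of Lemma 3.3. The polynomial $p(w(\varepsilon,T))$ is nonzero, since its value at $(1,-c_i)$ is $p(-c)$. We can therefore write
$$
p(w(\varepsilon,T))=\varepsilon^{\nu}\big(q_0(T)+\varepsilon q_1(\varepsilon,T)\big)
$$
with polynomials $q_0,q_1$, where $q_0\ne0$ and $\deg q_0\le D$. For small $T\ge0$, we have $|q_0(T)|\ge c'T^D$ with $c'>0$. So every zero with small $\varepsilon>0$ and small $T\ge0$ satisfies $T^D\le C'\varepsilon$. Since there are finitely many polynomials, $\phi_i(\varepsilon)^D=O(\varepsilon)$ for every $i$.

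Now let $v\in S_{\rm nc}$. If $L(v)=0$, then $v=0$. If $L(v)$ is positive and small, take $\varepsilon=L(v)/\min_jc_j$. Then $v_i\le\phi_i(\varepsilon)$ for all $i$, which gives the inequality. On the remaining points, $L$ is bounded away from zero and $G$ is bounded. ∎

The two theorems together give the main result.

**Corollary 3.5.** *For all $n\ge2$, we have $\kappa_n^{1/n^2}\le n$. As $n\to\infty$,*
$$
\kappa_n^{1/n^2}\ge\Big(\frac1{2e}-o(1)\Big)n .
$$

*Proof.* The first assertion follows from Theorem 3.4. For the second, take $s=\lfloor\sqrt n\rfloor$ and $h=\lfloor(n-1)/(2s)\rfloor-1$ in Theorem 3.2. Then $2sh=n-O(\sqrt n)$ and $k=n-O(\sqrt n)$. Since $h!\ge(h/e)^h$,
$$
\frac{\log\kappa_n}{n^2}\ge\frac{2shk}{n^2}\log\frac{sh}{e}=\log\frac n{2e}-O\Big(\frac{\log n}{\sqrt n}\Big).\qquad∎
$$

### Generic Games

Very large exponents occur only in degenerate games. Finite-order conditions for the Pareto optima of generic smooth maps are known (see Lovison and Pecci, 2014), but games admit only multi-affine perturbations. We instead adapt the volume argument that Katz and Rogers (2018) use for semialgebraic families of line segments.

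**Theorem 3.6.** *Fix $A_1,\dots,A_n$. For Lebesgue-almost every payoff function and for every $v^*\in P(S_{\rm nc})$, there is a constant $C$ such that $G^n\le CL$ on $S_{\rm nc}$.*

*Proof.* Call a game *bad* if it has an efficient point $v^*$ such that, for every $\delta>0$, some $v\in S_{\rm nc}$ satisfies $v_n>v_n^*$ and $L(v)<\delta(v_n-v_n^*)^n$. The bad games form a semialgebraic set. It suffices to show that this set is null, since the same argument applies with any other player in place of player $n$.

For $\eta\in\mathbb R^{n-1}$, let $\Lambda_\eta$ be the shear
$$
\Lambda_\eta v=(v_1-\eta_1v_n,\ \dots,\ v_{n-1}-\eta_{n-1}v_n,\ v_n).
$$
The map $u\mapsto\Lambda_\eta\circ u$ is an invertible linear map on the space of games. By Fubini's theorem, it is enough to show, for each fixed $u$, that $\Lambda_\eta\circ u$ is bad only for a null set of $\eta$.

Suppose not, and let $S$ be the noncooperative payoff region of $u$. A semialgebraic set of positive measure has an interior point. By semialgebraic choice and piecewise smoothness, there are a bounded open ball $U\subset\mathbb R^{n-1}$ and a semialgebraic $C^1$ map $p\colon U\to S$ such that the point $\Lambda_\eta p(\eta)$ makes $\Lambda_\eta\circ u$ bad. Define
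$$
R(\eta,t)=p(\eta)+t(\eta,1),\qquad
\Phi(y)=\min\Big\{\max_{j<n}(y_j-v_j)\ \Big|\ v\in S,\ v_n=y_n\Big\},
$$
the latter whenever the set is nonempty.

For $t>0$, the number $\Phi(R(\eta,t))$ is the least loss in the sheared game at which player $n$ gains exactly $t$. It is defined for all small $t>0$ because $S$ is connected, and it is positive by efficiency. By badness and Remark 2.1.1, $\Phi(R(\eta,t))/t^n$ tends to zero along some sequence $t\downarrow0$. A semialgebraic function of $t$ is monotone for small $t>0$, so this ratio tends to zero as $t\downarrow0$.

Fix $\delta>0$. The sets
$$
U_\tau=\{\eta\in U\mid 0<\Phi(R(\eta,t))\le\delta t^n\text{ for all }t\in(0,\tau)\}
$$
increase to $U$ as $\tau\downarrow0$. Choose $\tau\le1$ with $\operatorname{vol}U_\tau\ge\frac12\operatorname{vol}U$, and put $Z=R(U_\tau\times(0,\tau))$. We estimate its volume in two ways, with constants independent of $\delta$ and $\tau$.

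First, $Z$ lies in a fixed bounded set, and $0<\Phi\le\delta\tau^n$ on $Z$. Adding $\theta(1,\dots,1,0)$ to $y$ adds $\theta$ to $\Phi(y)$. Integrating along lines in this direction gives
$$
\operatorname{vol}Z\le C_1\delta\tau^n.
$$

Second, the Jacobian determinant $J(\eta,t)$ of $R$ is a monic polynomial of degree $n-1$ in $t$. In $L^1[0,1]$, the function $t^{n-1}$ has positive distance from the polynomials of lower degree. Rescaling gives $\int_0^\tau|J(\eta,t)|\,dt\ge c_1\tau^n$ with $c_1>0$. A point with $J\neq0$ is isolated in its fiber, and the fibers of the semialgebraic map $R$ have a uniformly bounded number of isolated points. The area formula now gives
$$
\operatorname{vol}Z\ge c_2\tau^n\qquad\text{with }c_2>0.
$$
The two estimates contradict each other for small $\delta$. ∎

## 4. Examples of Unbounded Trade-offs

We now show that the proportional bound fails as soon as there is a third player. We then show that small changes of the payoffs need not restore it.

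**Example 4.1.** Players 1 and 2 choose $0$ or $1$, and player 3 has a single strategy.

| | $0$ | $1$ |
|---|---|---|
| $0$ | $0,\ 0,\ 0$ | $2,\ -1,\ 0$ |
| $1$ | $-1,\ 2,\ 0$ | $1,\ 1,\ -1$ |

If $x_i$ is the probability that player $i$ chooses $1$, the payoff profile is $(2x_2-x_1,\ 2x_1-x_2,\ -x_1x_2)$. It is nonnegative only at $x_1=x_2=0$, so $0$ is efficient. At $x_1=x_2=t$, it equals $(t,t,-t^2)$. Hence $\kappa(0)\ge2$.

**Example 4.2.** Let $n\ge3$ and $|A_i|\ge2$ for all $i$. We construct a nonempty open set of games, each having an efficient point of exponent at least $n$. So the power in Theorem 3.6 cannot be lowered for any such strategy sets.

Start with $A_i=\{-\rho,\rho\}$, where $\rho>0$ will be chosen below, and with the multi-affine payoffs
$$
u_1=x_1,\qquad u_3=x_2+x_3-2x_1,\qquad u_j=x_j-x_1x_{j-1}\quad(4\le j\le n),
$$
$$
u_2=-(u_3+\dots+u_n)-g,\qquad g=x_1(x_2+x_3)-2x_2x_3+x_1x_2x_n .
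$$
Put $t=u_1$, $w=(x_2-x_3)/2$, and $y=(y_3,\dots,y_n)=(u_3,\dots,u_n)$. These are global coordinates on $\mathbb R^n$, with inverse
$$
x_1=t,\quad x_2=t+w+\tfrac12y_3,\quad x_3=t-w+\tfrac12y_3,\quad x_j=tx_{j-1}+y_j\ \ (j\ge4).
$$
Substitution gives
$$
g=(2-t^{n-2})w^2+w\sum_{j=4}^nt^{n+1-j}y_j+t^n+(t^{n-1}-t)y_3+\sum_{j=4}^nt^{n+2-j}y_j+q,
$$
where $q$ is a quadratic form in $y$ with coefficients polynomial in $t$. Near the origin, the minimum of $g$ over $w$ is therefore
$$
\gamma(t,y)=t^n+(t^{n-1}-t)y_3+\sum_{j=4}^nt^{n+2-j}y_j+\hat q,
$$
where $\hat q$ is a quadratic form in $y$ with coefficients analytic in $t$.

The map $\Psi=(\partial_t\gamma,\partial_t^2\gamma,\dots,\partial_t^{n-1}\gamma)$ vanishes at the origin. The differentials of its components there are
$$
-dy_3,\qquad l!\,dy_{n+2-l}\ \ (2\le l\le n-2),\qquad n!\,dt+(n-1)!\,dy_3 ,
$$
and they are linearly independent.

Choose a small $\beta>0$ and then a small closed box $B$, centered at the origin of $(t,y)$-space, with the following properties.

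1. On $B\times[-\beta,\beta]$, we have $\partial_w^2g>0$, and $\partial_wg$ is negative at $w=-\beta$ and positive at $w=\beta$.
2. On $B$, we have $\partial_t^n\gamma>0$ and $|\partial\gamma/\partial y_j|<1$ for all $j$.

Finally, choose $\rho$ so small that the coordinate map sends $[-\rho,\rho]^n$ into the interior of $B\times[-\beta,\beta]$.

Now perturb the payoff table slightly. Define $t,w,y$ as before from the new payoffs, put $g=-(u_2+\dots+u_n)$, and let $\gamma$ be the minimum of $g$ over $|w|\le\beta$. On a fixed large ball, the new coordinate map is close to the old one, together with any fixed number of derivatives. It is therefore still an embedding whose image contains $B\times[-\beta,\beta]$. By the implicit function theorem, properties 1 and 2 and the condition on $\rho$ persist, and $\Psi$ has a zero $(t^*,y^*)$ close to the origin.

Put $H(t,y)=y_3+\dots+y_n+\gamma(t,y)$. Every point of $S_{\rm nc}$ has the form $(t,v_2,y)$ with $(t,y)\in B$ and $v_2\le-H(t,y)$. Equality is attainable for all $(t,y)$ near $(t^*,y^*)$, because the corresponding $x$ is close to $0$. By property 2, $H$ is strictly increasing in each $y_j$. By Taylor's theorem, there are $c,C>0$ with
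$$
c(t-t^*)^n\le H(t,y^*)-H(t^*,y^*)\le C(t-t^*)^n
$$
whenever $t\ge t^*$ and $(t,y^*)\in B$. Monotonicity in $y$ and the left inequality show that $v^*=(t^*,-H(t^*,y^*),y^*)$ is efficient. The right inequality shows that $\kappa(v^*)\ge n$.

For larger strategy sets, require every pure profile that uses an additional strategy to pay each player less than all the original payoffs. This is an open condition. Every payoff profile of the larger game is then at most some payoff profile of the original game. So $v^*$ stays efficient, and its exponent is still at least $n$.

## 5. Applications

Lemma 3.1 also tells us which numbers are needed to write down a Pareto improvement.

### On the Rational Pareto Improvements

Let $S^{\mathbb Q}_{\rm nc}$ be the set of payoffs of profiles with rational probabilities. Tu and Juang (2017, Theorem 5.3) prove that $P(S^{\mathbb Q}_{\rm nc})\subseteq P(S_{\rm nc})$ for two players. Their three-player counterexample has $\sqrt2$ in its payoff table. The inclusion fails for integer payoffs as well.

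**Example 5.1.** Each of three players chooses $1$ or $2$, and player 1 may also choose *out*. The rows below are the choices of player 1, and the columns are those of players 2 and 3.

| | $(1,1)$ | $(1,2)$ or $(2,1)$ | $(2,2)$ |
|---|---|---|---|
| $1$ | $1,\ -3,\ 3$ | $1,\ -2,\ 1$ | $1,\ 2,\ -2$ |
| $2$ | $1,\ -2,\ 1$ | $1,\ 2,\ -2$ | $1,\ 12,\ -6$ |
| *out* | $0,\ 0,\ 0$ | $0,\ 0,\ 0$ | $0,\ 0,\ 0$ |

Suppose that player 1 stays in with probability $\theta>0$. Let $x_i\in[1,2]$ be the mean choice of player $i$, conditional on this event. The payoff profile is
$$
\theta\,\big(1,\ \ 3x_1x_2x_3-2(x_1+x_2+x_3),\ \ 6-x_1x_2-x_2x_3-x_3x_1\big).
$$
Assume that it is nonnegative, and put $\mu=(x_1x_2x_3)^{1/3}$. By the inequality of arithmetic and geometric means, the second coordinate gives $3\mu^3\ge6\mu$, and the third gives $6\ge3\mu^2$. Equality must hold throughout, so $x_1=x_2=x_3=\sqrt2$. These values do give the payoff profile $(\theta,0,0)$. Hence $0\in P(S^{\mathbb Q}_{\rm nc})\setminus P(S_{\rm nc})$.

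### On the Algebraic Pareto Improvements

Since rational probabilities do not suffice, we ask how large a number field is needed.

**Definition 5.2.** The *degree* of a mixed-strategy profile is the degree over $\mathbb Q$ of the field generated by its probabilities. Let $d_n$ be the least $d$ such that, in every $n$-player finite game with integer payoffs, every $v\in S^{\mathbb Q}_{\rm nc}\setminus P(S_{\rm nc})$ is Pareto dominated by the payoff of a profile of degree at most $d$.

The theorem of Tu and Juang gives $d_2=1$, and Example 5.1 gives $d_3\ge2$. For an upper bound, we use a standard consequence of the critical point method (see Basu et al., 2006). We include a proof to fix the constant.

**Lemma 5.3.** *Let $Z=\{y\in\mathbb R^m\mid g_j(y)\ge0\text{ for all }j\}$ be nonempty and compact, where the $g_j$ are finitely many rational polynomials of degree at most $d$. Then $Z$ contains a point $\xi$ with $[\mathbb Q(\xi):\mathbb Q]\le(2d+2)^m$.*

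*Proof.* We may assume $m\ge1$. Choose a maximal set $I$ of indices for which the $g_j$, $j\in I$, have a common zero in $Z$. Put $Q=\sum_{j\in I}g_j^2$ and $K=Z\cap\{Q=0\}$. By maximality, the other $g_j$ are positive on $K$, and hence on the closure of a bounded open neighborhood $U$ of $K$. So $K$ is the zero set of $Q$ in $\overline U$.

Minimize $Q+\frac{\varepsilon}{2d+2}\sum_ly_l^{2d+2}$ over $\overline U$. Along some sequence $\varepsilon\downarrow0$, the minimizers converge to a point $\xi\in K$. They eventually lie in $U$, and then they satisfy
$$
\partial_lQ(y)+\varepsilon y_l^{2d+1}=0\qquad(1\le l\le m).
$$
By (H1), these equations define a subset of $\mathbb C^{m+1}$ of degree at most $(2d+2)^m$. Its fiber over each $\varepsilon\ne0$ is finite, because $\deg\partial_lQ<2d+1$. Let $Y$ be the union of its components on which $\varepsilon$ is not constant. Then $Y$ is a curve containing $(\xi,0)$.

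The set $Y\cap\{\varepsilon=0\}$ is finite and has at most $(2d+2)^m$ points. It is invariant under all automorphisms of $\mathbb C$. Hence $\xi$ is algebraic and has at most $(2d+2)^m$ conjugates. ∎

**Theorem 5.4.** *For $n\ge5$ and every integer $s$ with $1\le s\le n/2$,*
$$
s^{(n-4)(n-2s+1)}\le d_n\le(2n+2)^{n(n-1)}.
$$
*In particular, $d_n=n^{(1+o(1))n^2}$.*

*Proof.* Take a game with integer payoffs and a point $v\in S^{\mathbb Q}_{\rm nc}\setminus P(S_{\rm nc})$. Then $v$ is a rational vector. Maximizing the sum of the coordinates over $\{w\in S_{\rm nc}\mid w\ge v\}$ gives an efficient point that dominates $v$. By Lemma 2.2, this point is attained on a face of $\prod_i\Delta(A_i)$ of dimension at most $n(n-1)$. Apply Lemma 5.3 to the set of profiles in this face that satisfy $u\ge v$ and $\sum_i(u_i-v_i)\ge\eta$, where $\eta>0$ is small and rational. This proves the upper bound.

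For the lower bound, put $k=n-4$ and $r=2s-1$. Let $f$ consist of the $n$ multi-affine polynomials
$$
1,\qquad z_1,\ \dots,\ z_k,\qquad-(z_1+\dots+z_k),\qquad\Big[-\sum_{m=1}^{rk}z_m^2\Big]_1,
$$
$$
\Big[-(z_{rk+1}^{\,s}-2)^2-\sum_{m=rk+2}^{nk}(z_m^{\,s}-z_{m-1})^2\Big]_r .
$$
The last bracket is defined because $2s=r+1$ and $r\le n-1$. Reading the inequalities $f\ge0$ in this order, we see that they are equivalent to
$$
z_1=\dots=z_{rk}=0,\qquad z_{rk+1}^{\,s}=2,\qquad z_m^{\,s}=z_{m-1}\quad(rk+2\le m\le nk).
$$
This system has a real solution. Every solution satisfies $z_{nk}^{\,D}=2$ with $D=s^{(n-r)k}$, so $z_{nk}$ has degree $D$ by Eisenstein's criterion.

Let each player choose a vertex of a cube $[-R,R]^k$, where the integer $R$ is large enough for the cube to contain all rows of one solution. Use the payoffs $f$, multiplied by a common denominator. Give player 1 an additional strategy *out*, which pays $0$ to everyone.

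As in Example 5.1, a profile dominates $0$ exactly when player 1 stays in with positive probability and the conditional means $x$ satisfy $f(x)\ge0$. Such profiles exist. For each of them, $z_{nk}$ lies in the field generated by the probabilities. Hence $d_n\ge D$.

The last assertion follows by taking $s=\lfloor n/\log n\rfloor$. ∎

## 6. Conclusion

For two players, losses at an efficient point are at least proportional to gains, and rational profiles that can be improved can be improved rationally. Both statements fail for three players, even with integer payoffs. Each survives in a weaker form whose exponent or degree depends only on the number of players. In the worst case, the trade-off exponent is $n^{(1+o(1))n^2}$, and so is the degree needed for an improvement in a game with integer payoffs. For generic games with $n\ge3$ players and at least two strategies each, the best uniform exponent is exactly $n$.

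We have not determined whether $\kappa_n^{1/n^2}/n$ converges; its limit points lie between $1/(2e)$ and $1$. The exact value of $\kappa_3$, which is at least $3$ by Example 4.2, also remains open.
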